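# Tikhonov Regularization for Split Feasibility and Fixed Point Problems with Vanishing Step Sizes and an Arbitrary Order of Steps

Claude

*Autonomous unpublished manuscript*

We consider the regularized Ishikawa-type gradient-projection scheme of Reich and Taiwo for consistent split feasibility and fixed point problems in Hilbert spaces, with one Lipschitzian pseudocontractive mapping and one nonexpansive mapping. Keeping their upper bounds on the step sizes and their two-sided bound on the inner Ishikawa parameter, we determine exactly which step sizes and regularization parameters give weak convergence for all such problems, and which give strong convergence. The step sizes may tend to zero at unrelated speeds or vanish on arbitrarily long intervals. We then allow the projection to be relaxed or skipped as well, so that the three operations of the scheme may be performed in any order. If the three step-size series diverge, which is necessary, then an explicit regularization rule yields strong convergence to the minimum-norm solution.

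*Keywords:* Split feasibility problem, pseudocontractive mapping, Tikhonov regularization, unrestricted product.

*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 65J20.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator. The split feasibility problem of Censor and Elfving [13] asks for a point of $C$ which $A$ maps into $Q$. Byrne's $CQ$-algorithm [11] applies the gradient-projection method to $\frac12\|(I-P_Q)Ax\|^2$. Xu [26] added the Tikhonov term $\frac12\tau_n\|x\|^2$ to this function. He obtained weak convergence for summable $\{\tau_n\}$, and strong convergence under conditions which couple the step sizes to $\{\tau_n\}$.

Given $T:H_1\to H_1$ and $S:H_2\to H_2$, the split feasibility and fixed point problem is to find a point of
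$$\Gamma:=\{x\in C\cap Fix(T): Ax\in Q\cap Fix(S)\}.\tag{1}$$
Extragradient methods for it were studied by Ceng et al. [12] and Chen et al. [14]. To save projections, Reich and Taiwo [22] proposed the following scheme, in which $x_1\in C$ and $\nabla f^S:=A^*(I-SP_Q)A$:
$$\begin{cases}u_n=P_C\big(x_n-\gamma_n(\nabla f^S(x_n)+\tau_nx_n)\big),\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nT((1-\beta_n)u_n+\beta_nTu_n).\end{cases}\tag{2}$$

**Theorem 1.1** ([22, Theorem 3.4]). *Let $S$ be nonexpansive, let $T$ be an $L$-Lipschitzian pseudocontraction with $L\ge1$, and let $\Gamma\ne\emptyset$. Suppose that $\tau_n\in[0,1)$, $\sum\tau_n<\infty$,*
$$0<a\le\gamma_n\le b<\frac1{\tau_n+\|A\|^2},\qquad 0<c<\alpha_n<d<\beta_n<e<\frac1{1+\sqrt{1+L^2}}.$$
*Then the sequence (2) converges weakly to a point of $\Gamma$.*

Strongly convergent methods for (1) were given by Yao et al. [27] and Hamdi et al. [19]. There, as in Theorem 1.1, every constraint is treated in every iteration with a step size bounded away from zero. All the residuals are then small at the same iterate, and this is how weak cluster points are shown to be solutions.

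Without the lower bounds, the residuals are only known to be small at different times, which may be far apart. In Euclidean spaces compactness bridges this gap; see Aharoni and Censor [1]. In infinite dimensions one meets the difficulties of unrestricted products. Their weak convergence is known for linear projections [3], and for two suitable nonexpansive mappings or three metric projections [15, 16]; see also [2, 10]. Other results restrict the order [4] or assume bounded regularity [7]. Bauschke's strong convergence theorem [5] for Halpern's method [18] uses the cyclic order.

We remove the lower bounds on $\gamma_n$ and $\alpha_n$ and the summability of $\{\tau_n\}$, with no additional assumption on the problem. We keep the upper bounds and the two-sided bound on $\beta_n$. Divide the iterations into *rounds*, a round ending as soon as each step-size sequence has accumulated a fixed amount. Let $\theta_k$ be the sum of $\gamma_n\tau_n$ over the $k$th round. Our results are as follows.

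- Scheme (2) converges weakly to a solution of every problem **if and only if** $\sum\gamma_n=\sum\alpha_n=\infty$ and $\theta_k\to0$. It always converges strongly **if and only if**, in addition, $\sum\theta_k=\infty$ (Theorem 3.10).
- Suppose that $P_C$ is also relaxed or skipped, and that all three step-size series diverge. Then the choice $\theta_k=1/(k+1)$, among others, gives strong convergence to the minimum-norm solution (Theorem 3.11). This covers **every order** in which each of the three operations occurs infinitely often.

We compare weak limits along an orbit, adapting reasoning used for unrestricted products in [10, 15, 16]. The new ingredient is a counting principle (Lemma 3.6). It shows that only boundedly many rounds of an almost lossless stretch can visit a given weakly closed set disjoint from $\Gamma$.

Section 2 collects the tools, and Section 3 contains the algorithm and its analysis. Applications and examples follow in Sections 4 and 5, and Section 6 concludes the paper.

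## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence, $d(x,K)$ for the distance from $x$ to $K$, and $t_+:=\max\{t,0\}$. We use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{3}$$
The metric projection onto a nonempty closed convex set $K$ satisfies
$$\|P_Kx-q\|^2\le\|x-q\|^2-\|x-P_Kx\|^2\qquad(q\in K).\tag{4}$$

A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitzian. It is *averaged* if $T=(1-t)I+tV$ with $V$ nonexpansive and $0<t<1$. It is *pseudocontractive* if $I-T$ is monotone, in which case
$$\|Tx-q\|^2\le\|x-q\|^2+\|x-Tx\|^2\qquad(q\in Fix(T)).\tag{5}$$
Nonexpansive mappings are pseudocontractive.

**Lemma 2.1** (see [6, Chapter 20]). *If $T:H\to H$ is a continuous pseudocontraction, then $I-T$ is maximally monotone. Hence $Fix(T)$ is closed and convex, and $x_n\rightharpoonup w$, $x_n-Tx_n\to0$ imply $Tw=w$.*

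**Lemma 2.2** ([23]). *If $s_n,t_n\ge0$, $s_{n+1}\le s_n+t_n$ and $\sum t_n<\infty$, then $\{s_n\}$ converges.*

**Lemma 2.3** (Opial's argument; see [6]). *If $\{\|x_n-q\|\}$ converges for every $q\in K$, then at most one weak cluster point of $\{x_n\}$ lies in $K$.*

The next estimate is due to Ishikawa [21].

**Lemma 2.4.** *Let $T$ be an $L$-Lipschitzian pseudocontraction, $q\in Fix(T)$, $0\le\alpha\le\beta\le1$ and $v=(1-\beta)x+\beta Tx$. Then*
$$\|(1-\alpha)x+\alpha Tv-q\|^2\le\|x-q\|^2-\alpha\beta(1-2\beta-L^2\beta^2)\|x-Tx\|^2.$$

**Proof.** Put $r=\|x-Tx\|$. By (3) and (5),
$$\|v-q\|^2\le\|x-q\|^2+\beta^2r^2,\qquad \|v-Tv\|^2\le(1-\beta)\|x-Tv\|^2+(L^2\beta^3+\beta^2-\beta)r^2.$$
By (5), the sum of the right-hand sides bounds $\|Tv-q\|^2$. Apply (3) once more and discard the term $\alpha(\alpha-\beta)\|x-Tv\|^2\le0$. □

## 3. Main results

Fix constants
$$L\ge1,\quad \Lambda>0,\quad 0<b<\frac1{\Lambda^2},\quad 0<\underline\beta\le\overline\beta<\frac1{1+\sqrt{1+L^2}},\quad h>0.$$
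We call problem (1) *admissible* if $\|A\|\le\Lambda$, $S$ is nonexpansive, $T$ is an $L$-Lipschitzian pseudocontraction and $\Gamma\neq\emptyset$.

**Algorithm 3.1.** *For an admissible problem and $x_1\in H_1$, compute*
$$\begin{cases}y_n=(1-\varepsilon_n)x_n-\gamma_n\nabla f^S(x_n),\\ u_n=(1-\lambda_n)y_n+\lambda_nP_Cy_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nT((1-\beta_n)u_n+\beta_nTu_n),\end{cases}$$
*where*

(i) $0\le\varepsilon_n<1$;

(ii) $0\le\gamma_n\le b$ *and* $0\le\lambda_n\le1$;

(iii) $0\le\alpha_n\le\beta_n$ *and* $\underline\beta\le\beta_n\le\overline\beta$.

Scheme (2) is the case $\lambda_n=1$, $\varepsilon_n=\gamma_n\tau_n$. Consider the condition
$$\sum\gamma_n=\sum\lambda_n=\sum\alpha_n=\infty.\tag{D}$$
When it holds, put $n_1=1$ and let $n_{k+1}>n_k$ be the least integer such that each of the sums of $\gamma_n$, $\lambda_n$ and $\alpha_n$ over $n_k\le n<n_{k+1}$ is at least $h$. These iterations form the *$k$th round*, and
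$$\theta_k:=\sum_{n_k\le n<n_{k+1}}\varepsilon_n .$$
Some results use the further condition
$$|\theta_{k+1}-\theta_k|\le\xi_k\theta_k+\chi_k,\quad\text{where }\xi_k,\chi_k\ge0,\ \ \xi_k\to0,\ \ \sum\chi_k<\infty.\tag{V}$$
It combines the conditions of Wittmann [24] and Xu [25]. It holds if $\{\theta_k\}$ is nonincreasing or if $\theta_{k+1}/\theta_k\to1$.

We describe the three operations by the following sets, weights, operators and residuals.

| $i$ | $\Omega_i$ | $\omega_{i,n}$ | $U_{i,n}$ | $r_i(x)$ |
|---|---|---|---|---|
| 1 | $A^{-1}(Q\cap Fix(S))$ | $\gamma_n$ | $I-\gamma_n\nabla f^S$ | $\Vert (I-SP_Q)Ax\Vert$ |
| 2 | $C$ | $\lambda_n$ | $(1-\lambda_n)I+\lambda_nP_C$ | $d(x,C)$ |
| 3 | $Fix(T)$ | $\alpha_n$ | $(1-\alpha_n)I+\alpha_nT((1-\beta_n)I+\beta_nT)$ | $\Vert x-Tx\Vert$ |

The sets $\Omega_i$ are closed and convex, and their intersection is $\Gamma$. All weights are at most $\bar\omega:=\max\{1,b\}$.

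**Lemma 3.2.** *There are $\kappa,M>0$ such that, for all $i$, $n$ and $x$:*

(a) $\|U_{i,n}x-q\|^2\le\|x-q\|^2-\kappa\,\omega_{i,n}r_i(x)^2$ *for every* $q\in\Omega_i$;

(b) $\|U_{i,n}x-x\|\le M\omega_{i,n}r_i(x)$;

(c) *if $v_j\rightharpoonup w$ and $r_i(v_j)\to0$, then $w\in\Omega_i$.*

**Proof.** The mapping $V=SP_Q$ is nonexpansive. Let $y'\in Q\cap Fix(S)$. If $Vy=y$, then (4) gives
$$\|y-y'\|^2\le\|P_Qy-y'\|^2\le\|y-y'\|^2-\|y-P_Qy\|^2.$$
Hence $Fix(V)=Q\cap Fix(S)$. Nonexpansiveness gives $2\langle y-y',y-Vy\rangle\ge\|y-Vy\|^2$ for all $y$. Thus, for $q\in\Omega_1$ and $\gamma\ge0$,
$$\|x-\gamma\nabla f^S(x)-q\|^2\le\|x-q\|^2-\gamma(1-\gamma\Lambda^2)r_1(x)^2.\tag{6}$$
Now (a) follows from (6), from (3) and (4), and from Lemma 2.4, with
$$\kappa=\min\{1-b\Lambda^2,\ \underline\beta(1-2\overline\beta-L^2\overline\beta^{\,2})\}\in(0,1).$$
Part (b) holds with $M=\max\{\Lambda,1+L\}$. Part (c) follows from Lemma 2.1 applied to $V$, $P_C$ and $T$. □

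**In Lemmata 3.3–3.7 we assume (D) and $\theta_k\to0$.**

It is convenient to number the individual operations. Put $z_{3n-2}=x_n$, $z_{3n-1}=y_n$ and $z_{3n}=u_n$. *Step* $\nu=3n-3+i$ has *type* $i(\nu)=i$, operator $U_\nu=U_{i,n}$, weight $\omega_\nu=\omega_{i,n}$ and residual $\rho_\nu=r_i(z_\nu)$. Set $e_\nu=\varepsilon_n$ if $i=1$, and $e_\nu=0$ otherwise. Then
$$z_{\nu+1}=U_\nu z_\nu-e_\nu z_\nu.\tag{7}$$
The *length* of step $\nu$ is $\|z_{\nu+1}-z_\nu\|$.

The steps of the $k$th round form the integer interval $J_k=[\nu_k,\nu_{k+1})$, where $\nu_k=3n_k-2$. We call $z_{\nu_k}$ and $z_{\nu_{k+1}}$ the initial and final points of the round. Every type has total weight at least $h$ in $J_k$. By the minimality of $n_{k+1}$, some type has total weight at most $h+\bar\omega$. We select one such type and call it the *light type* of the round.

Let $p=P_\Gamma0$, and put
$$\Phi(x)=\|x-p\|^2,\quad \psi(x)=\langle p,p-x\rangle,\quad a_\nu=\Phi(z_\nu),\quad \ell_\nu=\Phi(z_\nu)-\Phi(U_\nu z_\nu).$$
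Then $\psi\le0$ on $\Gamma$ and $\ell_\nu\ge\kappa\omega_\nu\rho_\nu^2$. The *cost* of a set $E$ of steps is
$$c(E)=\sum_{\nu\in E}(\ell_\nu+e_\nu).$$

**Lemma 3.3.** *Some closed ball $B$ with center $0$ and radius $R>0$ contains $p$ and all the points $z_\nu$ and $U_\nu z_\nu$. Moreover, for some constant $M_1$,*
$$\|z_{\nu+1}-z_\nu\|\le M\omega_\nu\rho_\nu+Re_\nu,\tag{8}$$
$$\|z_{\nu+1}-q\|\le\|z_\nu-q\|+Re_\nu\qquad(q\in\Omega_{i(\nu)}),\tag{9}$$
$$|a_{\nu+1}-a_\nu+\ell_\nu|\le4R^2e_\nu,\tag{10}$$
$$a_{\nu+1}\le a_\nu-\tfrac12\ell_\nu-2e_\nu a_\nu+2e_\nu\psi(z_\nu)+M_1e_\nu^2.\tag{11}$$

**Proof.** Since $\varepsilon_n\to0$, we have $\gamma_n/(1-\varepsilon_n)\le1/\Lambda^2$ for large $n$. Applying (6) with this step size gives
$$\|y_n-p\|\le(1-\varepsilon_n)\|x_n-p\|+\varepsilon_n\|p\|.$$
The other two operations do not increase the distance to $p$, so boundedness follows.

Inequalities (8)–(10) follow from (7) and Lemma 3.2. Next,
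$$a_{\nu+1}=a_\nu-\ell_\nu-2e_\nu\langle z_\nu,z_\nu-p\rangle-2e_\nu\langle z_\nu,U_\nu z_\nu-z_\nu\rangle+e_\nu^2\|z_\nu\|^2.$$
Here $\langle z_\nu,z_\nu-p\rangle=a_\nu-\psi(z_\nu)$, and
$$2e_\nu R\|U_\nu z_\nu-z_\nu\|\le2e_\nu RM\sqrt{\bar\omega\ell_\nu/\kappa}\le\tfrac12\ell_\nu+2R^2M^2\bar\omega e_\nu^2/\kappa.$$
This proves (11). □

The next two lemmata show that, over certain stretches of vanishing cost, weak limits can only move away from $p$.

**Lemma 3.4.** *Let $s_j\le t_j$, $c([s_j,t_j))\to0$, $z_{s_j}\rightharpoonup w$ and $z_{t_j}\rightharpoonup w'$. Suppose that*
$$\|z_{t_j}-w\|\le\|z_{s_j}-w\|+o(1),\tag{12}$$
*which is automatic if $w\in\Gamma$. Then $\|w'-w\|^2\le\Phi(w')-\Phi(w)$.*

**Proof.** For $w\in\Gamma$, (12) follows from (9). By (10), $a_{t_j}-a_{s_j}\to0$. Since
$$\|z_\nu-w\|^2=a_\nu-2\langle z_\nu-p,w-p\rangle+\Phi(w),$$
squaring (12) and passing to the limit gives $\langle w'-w,w-p\rangle\ge0$. This is equivalent to the assertion. □

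**Lemma 3.5.** *Let $\{k_j\}$ satisfy $c_j:=c(J_{k_j})\to0$.*

(a) *If $\nu_{k_j}\le s_j\le t_j\le\nu_{k_j+1}$, $z_{s_j}\rightharpoonup w$ and $z_{t_j}\rightharpoonup w'$, then*
$$\|w'-w\|^2\le2(\Phi(w')-\Phi(w)).$$

(b) *For each $i$ there are $m_j\in J_{k_j}$ with $r_i(z_{m_j})\to0$.*

(c) *If $\inf\lambda_n>0$, there are $m_j\in J_{k_j}$ such that all weak cluster points of $\{z_{m_j}\}$ lie in $\Gamma$.*

**Proof.** Put $\eta_j=(c_j+1/j)^{1/3}$, and call a step $\nu\in J_{k_j}$ *marked* if $\rho_\nu\le\eta_j$. We have $\sum_{\nu\in J_{k_j}}\omega_\nu\rho_\nu^2\le c_j/\kappa$. By (8) and the Cauchy–Schwarz inequality, within this round:

- each step has length at most $M\sqrt{\bar\omega c_j/\kappa}+Rc_j$;
- the unmarked steps have total length at most $Mc_j/(\kappa\eta_j)+Rc_j$;
- the steps of the light type have total length at most $M\sqrt{(h+\bar\omega)c_j/\kappa}+Rc_j$.

All three bounds tend to zero.

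(a) Call a step in $[s_j,t_j)$ *effective* if it is marked and is not of the light type. The other steps have total length $o(1)$, and the effective steps have at most two types. After passing to a subsequence, the types which occur and their order of first occurrence do not depend on $j$.

If there are no effective steps, then $w=w'$. Otherwise, let $i$ be the type of the first one. That step starts within $o(1)$ of $z_{s_j}$, so $w\in\Omega_i$ by Lemma 3.2(c). If no other type occurs, we obtain (12) by using (9) for the effective steps and the triangle inequality for the rest. Lemma 3.4 then gives the assertion.

Suppose that a second type $i'$ occurs, first at the effective step $m_j$. We may assume that $z_{m_j}\rightharpoonup v$, and then $v\in\Omega_{i'}$. The preceding effective step has type $i$ and starts within $o(1)$ of $z_{m_j}$. Hence $v\in\Omega_i\cap\Omega_{i'}$. As before, (12) holds on $[s_j,m_j)$ for the point $w$, and on $[m_j,t_j)$ for the point $v$. By Lemma 3.4,
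$$\tfrac12\|w'-w\|^2\le\|v-w\|^2+\|w'-v\|^2\le\Phi(w')-\Phi(w).$$

(b) If no step of type $i$ is marked, then $\kappa h\eta_j^2\le c_j\le\eta_j^3$. This is impossible for large $j$.

(c) Since $\inf\lambda_n>0$, the residuals of the steps of type 2 in $J_{k_j}$ tend to zero uniformly. Every other step is adjacent to one of these. Therefore $\max_{\nu\in J_{k_j}}d(z_\nu,C)\to0$.

By the proof of (b), for large $j$ the round contains marked steps $m_j<m_j'$, one of type 1 and one of type 3, with no marked step of either type strictly between them. The steps of types 1 and 3 in $[m_j,m_j')$ thus have total length $\Delta_j\to0$.

A step of type 2 decreases the distance to $C$ by exactly its length. Any other step increases that distance by at most its length. So the steps of type 2 in $[m_j,m_j')$ have total length at most $d(z_{m_j},C)+\Delta_j\to0$. Consequently $z_{m_j'}-z_{m_j}\to0$, and Lemma 3.2(c) completes the proof. □

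By a *run* we mean a finite set of consecutive rounds.

**Lemma 3.6.** *Let $Z\subset H_1$ be weakly closed and disjoint from $\Gamma$. Call the $k$th round bad if $z_\nu\in Z$ for some $\nu\in J_k$. There is an integer $K\ge1$ with the following properties.*

(a) *For every $N$ there is $\delta>0$ such that each run of $N$ rounds with cost at most $\delta$ contains at most $K$ bad rounds.*

(b) *If $\inf\lambda_n>0$, then $\delta$ can be chosen independently of $N$.*

**Proof.** We may assume that $Z\cap B\ne\emptyset$. The weakly lower semicontinuous function $\max_i d(\cdot,\Omega_i)^2$ attains its minimum $\sigma$ on the weakly compact set $Z\cap B$. Since $Z\cap\Gamma=\emptyset$, we have $\sigma>0$. Fix an integer $K_0>8R^2/\sigma$ and put $K=2K_0$.

Consider a sequence of rounds whose costs tend to zero and whose initial and final points converge weakly to $w^-$ and $w^+$. Lemma 3.5(a) gives $\Phi(w^+)\ge\Phi(w^-)$. We claim that if all these rounds are bad, then
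$$\Phi(w^+)-\Phi(w^-)\ge\sigma/2.\tag{13}$$
Along a subsequence, the rounds contain steps $s_j$ with $z_{s_j}\rightharpoonup w\in Z\cap B$. Choose $i$ with $d(w,\Omega_i)^2\ge\sigma$. By Lemma 3.5(b), along a further subsequence they contain steps $t_j$ with $z_{t_j}\rightharpoonup w'\in\Omega_i$, and the order of $s_j$ and $t_j$ does not depend on $j$. By Lemma 3.5(a), both $\Phi(w)$ and $\Phi(w')$ lie in $[\Phi(w^-),\Phi(w^+)]$, and
$$\sigma\le\|w-w'\|^2\le2|\Phi(w)-\Phi(w')|.$$
This proves (13).

(a) If the assertion fails, there are runs of $N$ rounds with costs tending to zero, each containing more than $K$ bad rounds. Along a subsequence, the bad rounds occupy the same positions in each run, and the $N+1$ endpoints of the rounds converge weakly to $w_0,\dots,w_N\in B$. All increments $\Phi(w_l)-\Phi(w_{l-1})$ are nonnegative, and more than $K$ of them are at least $\sigma/2$. This contradicts $0\le\Phi\le4R^2$ on $B$.

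(b) If the assertion fails, there are runs with costs tending to zero, each containing more than $2K_0$ bad rounds. In the $j$th run select bad rounds $k_j^1<\dots<k_j^{K_0}$, no two of them adjacent. We may assume that the initial and final points of round $k_j^l$ converge weakly to $w_l^-$ and $w_l^+$.

Let $l<K_0$. By Lemma 3.5(c), along a subsequence the rounds $k_j^l+1$ contain steps $m_j$ with $z_{m_j}\rightharpoonup q\in\Gamma$. Lemma 3.5(a) gives $\Phi(w_l^+)\le\Phi(q)$. Since $q\in\Gamma$, Lemma 3.4 applies from $m_j$ to the beginning of round $k_j^{l+1}$, however many rounds lie between them. It gives $\Phi(q)\le\Phi(w_{l+1}^-)$. Summing (13) over $l$, we obtain $K_0\sigma/2\le4R^2$, a contradiction. □

**Lemma 3.7.** *Suppose that $\sum\theta_k=\infty$, and that either $\inf\lambda_n>0$ or (V) holds. Then $z_\nu\to p$.*

**Proof.** Fix $\eta>0$. Apply Lemma 3.6 to $Z=\{x:\psi(x)\ge\eta\}$ to obtain $K$. If $\inf\lambda_n>0$, take $\delta$ from part (b). Otherwise, fix $N\ge8R^2K/\eta$ and take $\delta$ from part (a). Choose $\delta'>0$ with
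$$8R^2\delta'\le\eta,\qquad(1+8R^2)\delta'\le\delta.$$

We partition all sufficiently late rounds into successive runs $G_1,G_2,\dots$ such that $M_1e_\nu\le\eta$ throughout, and such that $\Theta_m:=\sum_{k\in G_m}\theta_k$ satisfies
$$\Theta_m\le\delta',\qquad4R^2K\max_{k\in G_m}\theta_k\le\eta\Theta_m+\zeta_m,\tag{14}$$
where $\zeta_m\ge0$ and $\sum\zeta_m<\infty$.

If $\inf\lambda_n>0$, we take runs with $\delta'/2\le\Theta_m\le\delta'$ and put $\zeta_m=0$. This is possible because $\theta_k\to0$ and $\sum\theta_k=\infty$. Otherwise, we take runs of $N$ rounds. Then $\Theta_m\to0$, and (14) holds for late runs because, by (V),
$$\max_{k\in G_m}\theta_k\le\frac{\Theta_m}N+\sum_{k\in G_m}|\theta_{k+1}-\theta_k|\le\Big(\frac1N+\max_{k\in G_m}\xi_k\Big)\Theta_m+\sum_{k\in G_m}\chi_k.$$

Let $\phi_m$ be the value of $\Phi$ at the initial point of $G_m$. Let $D_m$ be the sum of the $\ell_\nu$ over $G_m$, and let $\Theta_m'$ be the sum of the $\theta_k$ over its bad rounds. By (10), every step $\nu$ of $G_m$ satisfies
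$$\phi_{m+1}-\eta/2\le a_\nu\le\phi_m+\eta/2.\tag{15}$$
We sum (11) over $G_m$. Using (15), together with $\psi(z_\nu)\le2R^2$ in bad rounds and $\psi(z_\nu)<\eta$ in the others, we get
$$(1+2\Theta_m)\phi_{m+1}\le\phi_m+4\eta\Theta_m+\big(4R^2\Theta_m'-\tfrac12D_m\big).$$

If $D_m\ge8R^2\Theta_m$, the last bracket is nonpositive. If not, the cost of $G_m$ is at most $\delta$, so $G_m$ has at most $K$ bad rounds. By (14), the bracket is then at most $\eta\Theta_m+\zeta_m$. In both cases, $g_m:=(\phi_m-5\eta/2)_+$ satisfies
$$(1+2\Theta_m)g_{m+1}\le g_m+\zeta_m.$$
Thus $\{g_m\}$ converges by Lemma 2.2, and $\sum\Theta_mg_{m+1}<\infty$. Since $\sum\Theta_m=\infty$, the limit is zero. By (15), $\limsup a_\nu\le3\eta$. As $\eta$ was arbitrary, $a_\nu\to0$. □

We turn to necessity. In the next two proofs, unspecified data are $C=H_1$, $Q=H_2=H_1$, $A=0$ and $S=T=I$. All starting points can be taken in $C$.

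**Lemma 3.8.** *If the parameters are such that $\{x_n\}$ converges weakly to a point of $\Gamma$ for every admissible problem and every $x_1$, then (D) holds and $\theta_k\to0$.*

**Proof.** Consider three problems on $\mathbb R$, each with $\Gamma=\{1\}$.

1. If $A=\mu I$ and $Q=\{\mu\}$, where $0<\mu\le\Lambda$, then $x_{n+1}=(1-\varepsilon_n)x_n-\mu^2\gamma_n(x_n-1)$.
2. If $C=\{1\}$, then $x_{n+1}=(1-\varepsilon_n)x_n-\lambda_n(y_n-1)$.
3. If $T\equiv1$, then $x_{n+1}=(1-\varepsilon_n)x_n-\alpha_n(y_n-1)$.

In each problem $x_n\to1$. The first gives $\varepsilon_n\to0$, so $y_n=(1-\varepsilon_n)x_n\to1$ in the other two. Summing the recursions, we find $\eta_m\to0$ such that, for all large $m$ and all $m'\ge m$,
$$\sum_{n=m}^{m'}\varepsilon_n\le\eta_m\Big(1+\sum_{n=m}^{m'}\omega_{i,n}\Big),\qquad i=1,2,3.\tag{16}$$

Suppose that $\sum_n\omega_{i,n}<\infty$ for some $i$. Then $\sum\varepsilon_n<\infty$ by (16). If $i=1$ or $i=3$, the difference of two orbits of problem $i$ is multiplied in iteration $n$ by $1-\varepsilon_n-\mu^2\gamma_n$ or by $(1-\varepsilon_n)(1-\alpha_n)$, respectively. For small $\mu$, the corresponding infinite product is positive. Two orbits with distinct starting points therefore cannot both tend to $1$.

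If $i=2$, take $H_1=\mathbb R^2$, $C=\{(s,s):s\in\mathbb R\}$, $T(s,t)=(s,0)$ and $x_1=(1,1)$. Then $\Gamma=\{0\}$. The iterates have nonnegative coordinates, and their first coordinates satisfy $s_{n+1}\ge(1-\varepsilon_n)(1-\lambda_n/2)s_n$. Hence they do not tend to $0$.

This proves (D). Applying (16) to the $k$th round and its light type gives $\theta_k\le\eta_{n_k}(1+h+\bar\omega)\to0$. □

The next construction follows the pattern of the examples of Genel and Lindenstrauss [17] and Hundal [20], with a Gaussian curve as in the work of Bauschke and Tung [8, 9]. Here it must accommodate arbitrary prescribed step sizes.

**Lemma 3.9.** *If $\sum\gamma_n=\infty$ and $\sum\varepsilon_n<\infty$, then $\{x_n\}$ fails to converge strongly for some admissible problem and some $x_1$.*

**Proof.** Put $s_j=\sum_{i=1}^j1/i$ for $j\ge0$. In $L^2(\mathbb R)$, let
$$v_j(s)=(4/\pi)^{1/4}\exp(-2(s-s_j)^2),\qquad q_j=\exp\Big(-\sum_{i=1}^ji^{-2}\Big)v_j.$$
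Then $\langle v_j,v_k\rangle=\exp(-(s_j-s_k)^2)$, $q_j\rightharpoonup0$ and $1/8\le\|q_j\|\le1$. Let $g_j$ be the unit vector in the direction of $q_{j-1}-q_j$. Since $(1/j+t)^2\ge j^{-2}+t^2$ for $t\ge0$,
$$\langle g_j,q_j\rangle=0,\qquad\langle g_j,q_k\rangle\le0\quad(k\ge j).\tag{17}$$
In particular, $\|q_{j-1}-q_j\|\le1$.

For positive numbers $\delta_j$ with $\delta_1=1/2$ and $\delta_{j+1}\le\delta_j/2$, to be chosen below, put
$$Fx=\sum_{j\ge1}\delta_j\langle x,g_j\rangle_+\,g_j,\qquad S=I-F.$$
The mapping $S$ is a convex combination of $I$ and projections onto half-spaces. It is therefore nonexpansive, and $S0=0$.

Take $A=\mu I$, with $0<\mu\le\Lambda$ so small that $t_n:=\mu^2\gamma_n/(1-\varepsilon_n)\le1$ for all $n$. Let $x_1=q_0$. By positive homogeneity, $\hat x_n:=x_n/\prod_{i<n}(1-\varepsilon_i)$ satisfies $\hat x_{n+1}=(I-t_nF)\hat x_n$. Each $I-t_nF$ is nonexpansive, and $\sum t_n=\infty$.

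Put $N_0=1$. Given $\delta_j$, choose first $N_j>N_{j-1}$ and then $\delta_{j+1}\le\delta_j/2$ so that
$$\prod_{N_{j-1}\le n<N_j}(1-t_n\delta_j)\le2^{-j-7},\qquad2\delta_{j+1}N_j\le2^{-j-7}.$$
By (17), $\|Fx-\delta_j(x-q_j)\|\le2\delta_{j+1}$ on the segment $[q_j,q_{j-1}]$. For $N_{j-1}\le n\le N_j$, compare $\hat x_n$ with the point
$$q_j+\prod_{N_{j-1}\le i<n}(1-t_i\delta_j)\,(q_{j-1}-q_j)$$
of this segment. Their distance grows by at most $2\delta_{j+1}$ per iteration. Hence
$$\|\hat x_{N_j}-q_j\|\le\|\hat x_{N_{j-1}}-q_{j-1}\|+2^{-j-6},$$
and so $\|\hat x_{N_j}-q_j\|\le1/64$ for all $j$.

A strong limit of $\{\hat x_n\}$ would have norm at most $1/64$, because $q_j\rightharpoonup0$. It would also have norm at least $1/8-1/64$, which is impossible. Since $\prod(1-\varepsilon_i)>0$, the sequence $\{x_n\}$ does not converge strongly either. □

We can now prove our two main theorems. The first applies, in particular, to scheme (2).

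**Theorem 3.10.** *Let the parameters satisfy (i)–(iii) of Algorithm 3.1, and let $\inf\lambda_n>0$.*

(a) *The sequence $\{x_n\}$ converges weakly to a point of $\Gamma$ for every admissible problem and every $x_1$ if and only if*
$$\sum\gamma_n=\sum\alpha_n=\infty\quad\text{and}\quad\theta_k\to0.\tag{18}$$

(b) *It converges strongly to a point of $\Gamma$ for every admissible problem and every $x_1$ if and only if (18) holds and $\sum\varepsilon_n=\infty$. The limit is then the minimum-norm solution $P_\Gamma0$.*

**Proof.** Necessity follows from Lemmata 3.8 and 3.9. Assume (18). If $\sum\varepsilon_n=\infty$, Lemma 3.7 gives $x_n\to P_\Gamma0$.

Suppose that $\sum\varepsilon_n<\infty$. By (10), the total cost of all steps is finite. By (9) and Lemma 2.2, $\{\|z_\nu-q\|\}$ converges for each $q\in\Gamma$.

Suppose that $\{z_\nu\}$ has a weak cluster point $w\notin\Gamma$. Choose a closed half-space $Z$ which is disjoint from $\Gamma$ and contains $w$ in its interior. Then infinitely many rounds are bad. But every sufficiently late run has cost at most the number $\delta$ of Lemma 3.6(b), so it contains at most $K$ bad rounds. This is a contradiction. All weak cluster points therefore lie in $\Gamma$, and Lemma 2.3 gives weak convergence. □

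The hypotheses of Theorem 1.1 imply (18), so that theorem is a special case of part (a). In the second theorem, none of the three step sizes is bounded away from zero.

**Theorem 3.11.** *Let $\{x_n\}$ be generated by Algorithm 3.1, and assume (D).*

(a) *If $\theta_k\to0$, $\sum\theta_k=\infty$ and (V) holds, then $\{x_n\}$ converges strongly to $P_\Gamma0$.*

(b) *If $\sum\varepsilon_n<\infty$, there is $x^*\in\Gamma$ such that, for every weak neighborhood $W$ of $x^*$, the set of $k$ for which the $k$th round contains an iterate outside $W$ has density zero.*

**Proof.** Part (a) follows from Lemma 3.7.

For (b), as in the preceding proof, the total cost is finite and at most one weak cluster point of $\{z_\nu\}$ lies in $\Gamma$. Let $W$ be any weakly open set containing all the weak cluster points that lie in $\Gamma$. Only finitely many $\nu$ satisfy $z_\nu\in\Gamma\setminus W$.

The weak closure of a bounded sequence consists of its terms and its weak subsequential limits. Hence, for large $m$, the weak closure $Z$ of $\{z_\nu:\nu\ge m\}\setminus W$ is disjoint from $\Gamma$. By Lemma 3.6(a), the rounds which leave $W$ have upper density at most $K/N$ for every $N$, and so they have density zero. In particular, $W$ cannot be empty. Thus there is exactly one weak cluster point $x^*\in\Gamma$, and it has the stated property. □

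**Corollary 3.12.** *Let the step sizes satisfy (ii) and (iii) of Algorithm 3.1. There is a sequence $\{\varepsilon_n\}\subset[0,1)$ for which $x_n\to P_\Gamma0$ for every admissible problem and every $x_1$ if and only if (D) holds. In that case one may take*
$$\varepsilon_n=\frac1{(k+1)h}\min\Big\{\gamma_n,\Big(h-\sum_{n_k\le i<n}\gamma_i\Big)_+\Big\}\qquad(n_k\le n<n_{k+1}).\tag{19}$$

**Proof.** Rule (19) gives $\theta_k=1/(k+1)$. Apply Theorem 3.11(a) and Lemma 3.8. □

Rule (19) has the Tikhonov form $\varepsilon_n=\gamma_n\tau_n$ with $\tau_n\to0$. It uses only the step sizes chosen so far.

To state the result on arbitrary orders, let $V_1,\dots,V_m$ be self-mappings of a Hilbert space. An *order* is a sequence in $\{1,\dots,m\}$ in which each index occurs infinitely often. Cut it into successive shortest strings containing all the indices, and let $W_k$ apply the mappings successively along the $k$th string. Consider the iteration
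$$v_{k+1}=W_k\Big(\frac k{k+1}\,v_k\Big).\tag{20}$$

**Corollary 3.13.** *For an admissible problem, let $0<\gamma\le b$, $0<\alpha\le\beta$ and $\underline\beta\le\beta\le\overline\beta$. Put*
$$V_1=I-\gamma\nabla f^S,\qquad V_2=P_C,\qquad V_3=(1-\alpha)I+\alpha T((1-\beta)I+\beta T).$$
*For every order and every $v_1$, the sequence (20), together with all its intermediate points, converges strongly to $P_\Gamma0$.*

**Proof.** Represent each application of $V_i$ by an iteration of Algorithm 3.1 in which $\varepsilon_n$ and the other two step sizes vanish. Before the $k$th string, insert an iteration with all three step sizes zero and $\varepsilon_n=1/(k+1)$. With $h=\min\{\gamma,\alpha\}$, the rounds correspond to the strings, and Theorem 3.11(a) applies. □

## 4. Applications

### 4.1. Split feasibility and convex minimization

Let $g:H_1\to\mathbb R$ be convex with an $L_0$-Lipschitzian gradient. As in [22], we seek a point of
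$$\Gamma_g:=\{x\in C\cap\operatorname{argmin}g: Ax\in Q\}.$$

**Theorem 4.1.** *Let $\Gamma_g\ne\emptyset$ and $\|A\|\le\Lambda$. Run Algorithm 3.1 with $S=I$, $T=I-\nabla g$ and $L=1+L_0$. Under (D) and (19), $\{x_n\}$ converges strongly to $P_{\Gamma_g}0$. If instead $\inf\lambda_n>0$ and (18) holds, then $\{x_n\}$ converges weakly to a point of $\Gamma_g$.*

**Proof.** Since $\nabla g$ is monotone, $T$ is an $L$-Lipschitzian pseudocontraction, and $Fix(T)=\operatorname{argmin}g$. Apply Corollary 3.12 and Theorem 3.10. □

### 4.2. Halpern's method in an arbitrary order

**Theorem 4.2.** *Let $V_1,\dots,V_m$ be either three averaged mappings or four metric projections onto closed convex sets in a real Hilbert space. Suppose that their common fixed point set $\Gamma$ is nonempty. Then (20) converges strongly to $P_\Gamma0$ for every order and every $v_1$.*

**Proof.** Regard each application of $V_i$ as a step of type $i$ and weight $1$, with $\Omega_i=Fix(V_i)$, $r_i(x)=\|x-V_ix\|$ and $e_\nu=0$. Regard each scaling as a step of type 1 and weight $0$, with $U_\nu=I$ and $e_\nu=1/(k+1)$. Take $h=1$.

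Then (7) holds, and so do the conclusions of Lemma 3.2, by (3), (4) and Lemma 2.1. The orbit is bounded because $\|z_{\nu+1}-p\|\le\max\{\|z_\nu-p\|,\|p\|\}$. These facts give (8)–(11). For three mappings, the proofs of Lemmata 3.4, 3.5(a),(b), 3.6(a) and of the case (V) of Lemma 3.7 now apply unchanged.

Among these proofs, only that of Lemma 3.5(a) depends on the number of types. For four projections we modify it as follows. Call a projection step in $[s_j,t_j)$ effective unless it is the last step of the round or immediately follows a projection of the same type. The other steps have total length $o(1)$. The effective steps have at most three types, their residuals tend to zero uniformly, and successive effective steps have different types.

If there is at most one effective step, then $w=w'$. Otherwise, the first two show that $w$ lies in two of the sets. If no third type occurs, Lemma 3.4 applies directly. If a third type first occurs at $m_j$, that step and the two preceding effective steps show that a weak cluster point $v$ of $\{z_{m_j}\}$ lies in all three sets. Lemma 3.4 then applies on $[s_j,m_j)$ and on $[m_j,t_j)$, as before. □

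## 5. Examples

**Example 5.1.** In scheme (2), take $\gamma_n=cn^{-g}$, $\alpha_n=cn^{-a}$, $\tau_n=cn^{-t}$ and $\beta_n=\underline\beta$, where $g,a,t\ge0$ and $0<c\le\min\{b,\underline\beta\}$. Put $s=\max\{g,a\}$. Condition (D) means that $s\le1$, and then the sum of $cn^{-s}$ over each round lies in $[h,h+1]$. By Theorem 3.10:

- weak convergence to a solution holds for all admissible problems exactly when $s\le1$ and $s<g+t$;
- strong convergence holds for all of them exactly when $s<g+t\le1$.

Theorem 1.1 covers only $g=a=0$, $t>1$.

**Example 5.2.** Let $\gamma_n=b$, $\alpha_n=\beta_n=\underline\beta$ and $h=\min\{b,\underline\beta\}$. Let $\lambda_n=1$ if $n$ is a power of $2$, and $\lambda_n=0$ otherwise. Then $n$ iterations use at most $1+\log_2n$ projections onto $C$, and the rounds are dyadic intervals.

For $\varepsilon_n=1/((n+2)\log(n+2))$ we have $\theta_k\sim1/k$, so $x_n\to P_\Gamma0$ by Theorem 3.11(a). For the customary choice $\varepsilon_n=1/(n+1)$ we have $\theta_k\to\log2$. By Lemma 3.8, convergence to a solution then fails for some admissible problem.

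**Example 5.3.** The lower bound on $\beta_n$ cannot simply be deleted. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, let $T=I-J$, and let the other constraints be trivial. Then $T$ is a $\sqrt2$-Lipschitzian pseudocontraction and $\Gamma=\{0\}$. Take $\gamma_n=b$, $\lambda_n=1$, $\varepsilon_n=0$ and $\alpha_n=\beta_n=1/(n+3)$. Condition (18) holds, but
$$x_{n+1}=(1-\alpha_n^2)x_n-\alpha_nJx_n,\qquad\|x_{n+1}\|\ge(1-\alpha_n^2)\|x_n\|.$$
Hence $x_n\not\to0$ unless $x_1=0$.

## 6. Conclusions

Within the bounds (i)–(iii), the hypotheses of Theorem 1.1 on $\gamma_n$, $\alpha_n$ and $\tau_n$ can be replaced by conditions which are necessary and sufficient, both for weak and for strong convergence. When the projection may also be relaxed or skipped, divergence of the three step-size series is exactly what is needed for some Tikhonov regularization to give strong convergence. In that setting we have proved only the sufficiency of (V), and for summable regularization only the density statement in Theorem 3.11(b). The proofs use weak compactness and give no rate of convergence.
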